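# Loop Corrections to All Orders in Deep Random Feature Models: Uniformity in Sample Size and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ridge regression on the frozen features of a deep Gaussian network of width $n$, with $N$ training points and kernel-level regularization $\gamma$. Kim (2026) computed the one-loop corrections to the mean training error, test error, and generalization gap, with remainder $O(n^{-3/2})$ at fixed design and regularization. We prove an expansion to every loop order that is uniform in the sample size, input dimension, design, and regularization. Put $\nu=\lceil N/\gamma\rceil$. For smooth activations, any fixed depth, and any $\delta>0$, the remainder after $k$ loops is $O((\nu^{1+\delta}/n)^{k+1})$ times an explicit error scale, as soon as $n\ge\nu^{1+\delta}$. The inputs need only have bounded moments. Both the rate and the width threshold are optimal up to the factor $\nu^\delta$. The proof combines a dimension-free estimate for kernel cumulants with a bootstrap based on positivity. For deep networks with nonsmooth activations, including ReLU, we obtain the remainder $O(n^{-k-1})$ on every fixed finite set of training and test inputs.

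## 1 Introduction

### 1.1 Deep Random Feature Models

A random feature model draws the hidden parameters of a network once and fits only a linear readout (Rahimi and Recht, 2007). The ridge predictor is then a function of the empirical feature kernel $K_\Theta$. Replacing $K_\Theta$ by its mean $G$ gives kernel ridge regression, and the fluctuations of $K_\Theta$ produce finite-width corrections.

With one hidden layer the features are independent. For bounded features, matrix concentration shows that a width of order $N/\gamma$, up to logarithms, makes $K_\Theta+\gamma I$ comparable to $G+\gamma I$ (Avron et al., 2017; Rudi and Rosasco, 2017). With several layers the features are dependent. Entrywise concentration (Daniely et al., 2016) then gives this comparison only at widths of order $(N/\gamma)^2$.

### 1.2 The Expansion Parameter of the Loop Series

The effective theory of wide networks assigns the order $n^{1-m}$ to the $m$-th kernel cumulant (Roberts et al., 2022). Kim (2026) calls the covariance contribution to a ridge error its one-loop correction, and controls the remainder by a finite resolvent identity.

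For labels of unit size, the leading term in Kim's training bound is $\mathbb E\|K_\Theta-G\|^3/\gamma^3$. Since $\|K_\Theta-G\|$ can be of order $N/\sqrt n$, this bound also needs $n\gg(N/\gamma)^2$ in general. We show that the series is governed by $N/(\gamma n)$, at every order and every fixed depth.

### 1.3 Relation to Earlier Expansions and Scope

Hanin (2024) proved the inverse-width power counting for network cumulants on a fixed finite input set, assuming smooth activations or nondegenerate limiting kernels. Under those hypotheses, a fixed-design $O(n^{-2})$ remainder can be deduced from his estimates by Taylor expansion. Celli (2026) and Nica and Ortmann (2026) use these estimates to obtain higher-order Edgeworth approximations of network outputs. They too fix the inputs, and they require invertible limiting kernels. Our main contribution is uniformity, with the correct dependence on $N/\gamma$.

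Deterministic equivalents describe the leading behavior when width and sample size grow together. For deep models they assume nearly orthogonal or suitably random data (Fan and Wang, 2020; Chouard, 2023; Schröder et al., 2023). The dimension-free equivalent of Defilippis et al. (2024) assumes independent features with concentrated eigenfunctions, and has an inverse-square-root error. One-sided bounds on the smallest tangent-kernel eigenvalue are known at nearly linear width (Banerjee et al., 2023). None of these works gives higher-order remainders for deep features on an arbitrary design.

Our constants depend on the depth, and we do not treat the proportional regime $n\asymp N/\gamma$. The uniform theorem covers ReLU only for one hidden layer. For deep ReLU networks our result is at fixed design.

### 1.4 Contributions

- Theorem 4.1 expands all three errors to any loop order $k$. For the training error and $n\ge\nu^{1+\delta}$ it gives
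$$
\Big|\mathbb E\mathcal E_{\rm tr}-\sum_{j=0}^k\mathcal E^{(j)}_{\rm tr}\Big|\le C\Big(\frac{\nu^{1+\delta}}n\Big)^{k+1}\frac\gamma N\,\mathbf y^\top(G+\gamma I)^{-1}\mathbf y ,
$$
with $C$ independent of $n$, $N$, $\gamma$, and the input dimension. The required kernel moment bounds are proved from the network model.
- Corollary 3.4 gives a two-sided spectral approximation of the deep empirical kernel at nearly linear width in $N/\gamma$, for arbitrary designs.
- Proposition 5.1 shows that the rate and the width threshold are optimal up to $\nu^\delta$.
- Proposition 5.3 gives all orders at fixed design for measurable, polynomially bounded activations, without a nondegeneracy assumption.

## 2 Preliminaries

### 2.1 Model and assumptions

We use the model of Kim (2026). Let $h^{(0)}(x)=x\in\mathbb R^{n_0}$ and
$$
z^{(\ell)}=W_\ell h^{(\ell-1)}+b_\ell,\qquad h^{(\ell)}=\sigma_\ell(z^{(\ell)})\in\mathbb R^n,\qquad \ell=1,\dots,L.
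$$
The parameters $\Theta$ are independent centered Gaussians. Weights have variance $C_W^{(\ell)}/n_{\ell-1}$, where $n_1=\dots=n_L=n$, and biases have variance $C_b^{(\ell)}$. The features are $\phi=h^{(L)}$.

Set $K(x,x')=\phi(x)^\top\phi(x')/n$, and let $G(x,x')=\mathbb EK(x,x')$ be the exact finite-width mean. On training points $x_1,\dots,x_N$ these kernels give matrices $K_\Theta,G$ and train–test vectors $k_\Theta(x),g(x)$.

Fix labels $\mathbf y\in\mathbb R^N$, a test distribution $\mu$, and a target $y\in L^2(\mu)$. A ridge penalty $\lambda>0$ corresponds to $\gamma=N\lambda/n$, and the errors are
$$
\mathcal E_{\rm tr}=\frac{\gamma^2}N\mathbf y^\top(K_\Theta+\gamma I)^{-2}\mathbf y,\qquad
\mathcal E_{\rm test}=\int\big(k_\Theta(x)^\top(K_\Theta+\gamma I)^{-1}\mathbf y-y(x)\big)^2d\mu(x),
$$
and $\mathcal E_{\rm gen}=\mathcal E_{\rm test}-\mathcal E_{\rm tr}$. Expectations are over $\Theta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

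Call a function *tame* if it is smooth and it and each of its derivatives are polynomially bounded. Except in Section 5.2, we assume:

**(A1)** Each $\sigma_\ell$ is tame. If $L=1$, it suffices that $\sigma_1$ be measurable and polynomially bounded.

**(A2)** With $\langle x\rangle=1+|x|/\sqrt{n_0}$, we have $\frac1N\sum_j\langle x_j\rangle^p+\int\langle x\rangle^pd\mu\le B_p<\infty$ for every $p$.

Tame activations include tanh, erf, GELU, softplus, and polynomials.

A constant $C$ may depend on the depth, activations, initialization variances, finitely many of the $B_p$, and the orders and exponents in the statement at hand. It has no other dependence on the inputs. It does not depend on $n,N,n_0,\gamma$, the labels, or the target. We write
$$
\tau=\frac\gamma N,\qquad \nu=\Big\lceil\frac1\tau\Big\rceil,\qquad R=(G+\gamma I)^{-1},\qquad\Delta_K=K_\Theta-G .
$$

### 2.2 Loop terms and error scales

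For a random vector or matrix $U$, let $\kappa_m(U)$ be its tensor of $m$-th joint cumulants. For a partition $\pi$ of $[m]=\{1,\dots,m\}$, let $\kappa_\pi(U)$ be the tensor product that places $\kappa_{|B|}(U)$ in the positions of each block $B$. With the same convention on positions,
$$
\mathbb EU^{\otimes m}=\sum_\pi\kappa_\pi(U),\qquad
\kappa_m(U)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\mathbb EU^{\otimes|B|}.\tag{1}
$$

For a smooth observable $\mathcal E=F(U)$, define $\mathcal E^{(0)}=F(\mathbb EU)$ and, for $j\ge1$, the *$j$-loop term*
$$
\mathcal E^{(j)}=\sum_{m=j+1}^{2j}\ \sum_{\pi:\ |\pi|=m-j}\frac1{m!}D^mF(\mathbb EU)\big[\kappa_\pi(U-\mathbb EU)\big].\tag{2}
$$
Partitions with a singleton contribute zero. For the training error take $U=K_\Theta$. For the test error take $U=(K_\Theta,k_\Theta(x))$ and integrate over $x$. For the gap take the difference. In particular,
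$$
\mathcal E^{(1)}_{\rm tr}=\frac{\gamma^2}N\mathbf y^\top\Big(R^2\mathbb E[\Delta_KR\Delta_K]R+R\,\mathbb E[\Delta_KR^2\Delta_K]R+R\,\mathbb E[\Delta_KR\Delta_K]R^2\Big)\mathbf y
$$
is Kim's training correction.

Let $\Gamma$ be the integral operator on $L^2(\mu)$ with the positive semidefinite kernel $\Gamma(x,x')=G(x,x')-g(x)^\top Rg(x')$. Define
$$
\mathcal J=\frac\gamma N\mathbf y^\top R\mathbf y,\qquad\chi=\frac{\|\Gamma\|}\tau,\qquad
\mathcal B_{\rm tr}=\mathcal J,\qquad\mathcal B_{\rm test}=\mathcal B_{\rm gen}=(1+\chi)\mathcal J+\mathcal E^{(0)}_{\rm test}.\tag{3}
$$
Here $\mathcal J\le|\mathbf y|^2/N$ is the minimum of the mean-kernel ridge objective. The number $\chi$ measures how well the design covers $\mu$. It is the least constant for which
$$
\int f^2d\mu\le\chi\Big(\frac1N\sum_jf(x_j)^2+\tau\|f\|_G^2\Big)
$$
holds on the reproducing kernel Hilbert space of $G$.

### 2.3 The joint train–test kernel

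Until the last step of the proof of Theorem 4.1, we take $\mu$ finitely supported. Let $\Omega$ be the disjoint union of the training points and the support of $\mu$. Give training points weight $w_x=1/N$ and test points weight $w_x=\mu(\{x\})$. Define
$$
\psi_i=(\sqrt{w_x}\,\phi_i(x))_{x\in\Omega},\qquad\mathsf K_n=\frac1n\sum_{i=1}^n\psi_i\psi_i^\top,\qquad\mathsf G_n=\mathbb E\mathsf K_n .
$$
The training block of $\mathsf K_n$ is $K_\Theta/N$. No constant will depend on $|\Omega|$.

## 3 Effective Vertices and Dimension-Free Bounds

The vertices of the loop series are the cumulants $\kappa_m(\mathsf K_n)$. We first bound them in absolute terms, and then relative to $\mathsf G_n+\tau I$.

### 3.1 Two tensor norms

Let $T$ belong to the $m$-th tensor power of the space of real $\Omega\times\Omega$ matrices. Its *projective norm* $\|T\|_\wedge$ is the infimum of $\sum_r\prod_j|a_{rj}||b_{rj}|$ over decompositions $T=\sum_r\bigotimes_{j=1}^m a_{rj}b_{rj}^\top$.

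Its *Haagerup norm* $\|T\|_h$ is the infimum of $\prod_j\|U^j\|$ over factorizations
$$
T=\sum_{i_1,\dots,i_{m-1}}U^1_{1i_1}\otimes U^2_{i_1i_2}\otimes\dots\otimes U^m_{i_{m-1}1}.
$$
Here each $U^j$ is a finite block matrix, $U^1$ is a block row, and $U^m$ is a block column. For $m=1$ this is the operator norm. Applying $Z\mapsto VZV^\top$ in every position multiplies either norm by at most $\|V\|^{2m}$.

Write $T[M_1,\dots,M_{m-1}]$ for the linear extension of
$$
Z_1\otimes\dots\otimes Z_m\mapsto Z_1M_1Z_2\cdots M_{m-1}Z_m .
$$
The Haagerup norm is standard in operator space theory (Pisier, 2003). We verify the properties we need.

**Lemma 3.1 (Contraction rules).** The Haagerup norm satisfies the triangle inequality, and $\|T\|_h\le\|T\|_\wedge$. Moreover:

(a) $\|T[M_1,\dots,M_{m-1}]\|\le\|T\|_h\prod_j\|M_j\|$.

(b) If $T=\bigotimes_{B\in\pi}T_B$ for any partition $\pi$, then $\|T\|_h\le\prod_B\|T_B\|_h$.

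(c) For the same $T$, if $B_1$ is the block containing $1$, then $|\operatorname{tr}T[I,\dots,I]|\le\|T_{B_1}\|_\wedge\prod_{B\ne B_1}\|T_B\|_h$.

(d) If $0\preceq Y\preceq bI$ almost surely, then $\|\mathbb EY^{\otimes m}\|_h\le b^{m-1}\|\mathbb EY\|$.

*Proof.* The case $m=1$ is immediate, so let $m\ge2$. Rescale two factorizations, of costs $c$ and $c'$, so that their middle factors have norm one and their end factors have norms $\sqrt c$ and $\sqrt{c'}$. Concatenate the rows, stack the columns, and take direct sums in the middle. This factorizes the sum at cost at most $c+c'$. The comparison with $\|\cdot\|_\wedge$ follows.

For (a), the matrix in question equals $U^1(I\otimes M_1)U^2\cdots(I\otimes M_{m-1})U^m$.

For (b), give each block its own auxiliary index space, which is one-dimensional before the block's first position and after its last. At each position, use the factor of the block that owns it, tensored with the identity on the auxiliary spaces of the other blocks. This does not change the norm of any factor.

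For (c), it suffices to take $T_{B_1}=\bigotimes_ja_jb_j^\top$. Then $T[I,\dots,I]=a_1b_1^\top Z$, whose trace is $b_1^\top Za_1$. Bound $\|Z\|$ by (a) and (b).

For (d), Carathéodory's theorem lets us assume that $Y$ takes finitely many values $Y_i$, with probabilities $p_i$, without changing $\mathbb EY$ or $\mathbb EY^{\otimes m}$. Use the row $(\sqrt{p_i}Y_i)_i$, the middle factors $\operatorname{diag}(Y_i)$, and the corresponding column. Each end factor has squared norm $\|\mathbb EY^2\|\le b\|\mathbb EY\|$. ∎

### 3.2 Cumulants of the network kernel

The next proposition strengthens entrywise power counting to a bound in the projective norm. Its bookkeeping uses collective observables, as in Hanin (2024), and is related to the cluster counting of Dyer and Gur-Ari (2020).

**Proposition 3.2 (Absolute vertex bounds).** For every $m\ge1$ there is a tensor $T_m$, independent of $n$, such that for all $n\ge1$,
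$$
\|T_m\|_\wedge\le C,\qquad\|n^{m-1}\kappa_m(\mathsf K_n)-T_m\|_\wedge\le C/n.\tag{4}
$$

We use two classical Gaussian identities.

*Price's formula* (Price, 1958). For tame $F$, the map $\Sigma\mapsto\mathbb E_{\mathcal N(0,\Sigma)}F$ is tame on the positive semidefinite cone, up to its boundary. Its derivative in the coordinate $\Sigma_{ss'}$, $s\le s'$, is $c_{ss'}\mathbb E\,\partial_s\partial_{s'}F$, where $c_{ss}=1/2$ and $c_{ss'}=1$ otherwise.

*The tree formula* (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995). Let $F_1,\dots,F_m$ be tame functions of a centered Gaussian vector $\Theta$. For an $m\times m$ correlation matrix $t$, take jointly Gaussian copies with $\operatorname{Cov}(\Theta^a,\Theta^b)=t_{ab}\operatorname{Cov}(\Theta)$, and put $\mathcal Z(t)=\mathbb E_t\prod_aF_a(\Theta^a)$. Then
$$
\kappa(F_1,\dots,F_m)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\Big(\prod_{\{a,b\}\in\mathcal T}\partial_{t_{ab}}\Big)\mathcal Z(t^{\mathcal T,u})\,du.\tag{5}
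$$
The sum is over spanning trees on $[m]$. The matrix $t^{\mathcal T,u}$ is a correlation matrix, whose $(a,b)$ entry is the minimum of $u$ along the path from $a$ to $b$.

*Proof of Proposition 3.2.* If $L=1$, the $\psi_i$ are independent. Then $n^{m-1}\kappa_m(\mathsf K_n)=\kappa_m(\psi_1\psi_1^\top)$, whose projective norm is at most $C\,\mathbb E|\psi_1|^{2m}\le C$ by (1). From now on the activations are tame.

**Step 1: replicas.** Fix $\xi_1,\dots,\xi_{2m}\in\Omega$. The corresponding entry of $\kappa_m(\mathsf K_n)$ is $\prod_s\sqrt{w_{\xi_s}}$ times the joint cumulant of $F_a=K(\xi_{2a-1},\xi_{2a})$, $a\in[m]$.

Call $s\in[2m]$ a *leg* of replica $a(s)=\lceil s/2\rceil$. Set $t_{ss'}=t_{a(s)a(s')}$, $z^\ell_{is}=z_i^{(\ell)}(\xi_s;\Theta^{a(s)})$, and
$$
Q^0_{ss'}=\frac{\xi_s^\top\xi_{s'}}{n_0},\qquad Q^\ell_{ss'}=\frac1n\sum_i\sigma_\ell(z^\ell_{is})\sigma_\ell(z^\ell_{is'}).
$$
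Given the lower layers, the vectors $z_i^\ell\in\mathbb R^{2m}$ are independent centered Gaussians with covariance
$$
\Sigma^\ell_{ss'}=t_{ss'}\big(C_b^{(\ell)}+C_W^{(\ell)}Q^{\ell-1}_{ss'}\big).\tag{6}
$$

For $\ell\ge1$, an *$\ell$-average with support $S$*, where $\emptyset\ne S\subset[2m]$, is an expression $\frac1n\sum_i\prod_{s\in S}g_s(z^\ell_{is})$ with tame $g_s$. We regard $Q^0_{ss'}$ as a $0$-average with support $\{s,s'\}$, and assign the same support to the variable $t_{ss'}$.

For a partition $\rho$ of the legs, let $\mathcal A_\rho$ consist of the polynomials in $1/n$ and in those averages and variables $t_{ss'}$ whose support lies in a block of $\rho$. These are formal expressions, whose coefficients and functions $g_s$ depend on neither $n$ nor the inputs. Put
$$
\mathcal M_\pi=\sum_{\rho\ge\pi}n^{|\rho|}\mathcal A_\rho,
$$
where $\rho\ge\pi$ means that $\rho$ is coarser. Let $\pi\vee S$ be obtained by merging all blocks of $\pi$ that meet $S$. Then
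$$
\mathcal M_{\rho}\subset\mathcal M_\pi\ \ (\rho\ge\pi),\qquad\mathcal A_\pi\mathcal M_\pi\subset\mathcal M_\pi,\qquad n^{-1}\mathcal M_\pi\subset\mathcal M_{\pi\vee\{s,s'\}}.\tag{7}
$$
The last inclusion holds because joining two legs removes at most one block.

**Step 2: power counting.** Let $\mathbb E^\ell_\Sigma$ denote expectation over layers $\ell,\dots,L$, when layer $\ell$ has covariance $\Sigma$ and the higher layers follow (6).

*Claim.* If $P\in\mathcal M_\pi$ involves only layers $\ge\ell$, then $\partial_{\Sigma_{ss'}}\mathbb E^\ell_\Sigma P=\mathbb E^\ell_\Sigma P'$ for some $P'\in\mathcal M_{\pi\vee\{s,s'\}}$ involving only layers $\ge\ell$.

We use downward induction on $\ell$. For $\ell=L+1$ the derivative is zero. By (7), we may assume that $P$ is $n^{|\pi|}$ times a monomial of $\mathcal A_\pi$.

Integrating out the layers above $\ell$ gives a tame function $H(O_1,\dots,O_J)$. Its arguments are the $\ell$-averages in $P$ and, listed separately, the entries of $Q^\ell$. Let $S_j$ be the support of $O_j$.

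The derivative $\partial_jH$ is the conditional expectation of an element of $\mathcal M_{\pi\vee S_j}$. For a factor of $P$ this is immediate. For an entry of $Q^\ell$ it follows from (6), (7), and the induction hypothesis. Repeating the argument, $\partial_j\partial_kH$ is the conditional expectation of an element of $\mathcal M_{\pi\vee S_j\vee S_k}$.

By Price's formula, $\partial_{\Sigma_{ss'}}$ acts inside the expectation as $c_{ss'}\Lambda$, where $\Lambda=\sum_i\partial_{z^\ell_{is}}\partial_{z^\ell_{is'}}$. The chain rule gives
$$
\Lambda H=\sum_j(\partial_jH)\,\Lambda O_j+\sum_{j,k}(\partial_j\partial_kH)\sum_i(\partial_{z^\ell_{is}}O_j)(\partial_{z^\ell_{is'}}O_k).
$$
The factor $\Lambda O_j$ vanishes unless $s,s'\in S_j$, and it is then an average with support $S_j$. The corresponding term comes from $\mathcal M_{\pi\vee S_j}\subset\mathcal M_{\pi\vee\{s,s'\}}$.

The last sum over $i$ vanishes unless $s\in S_j$ and $s'\in S_k$. It is then $1/n$ times an average with support $S_j\cup S_k$. By (7), the corresponding term comes from $\mathcal M_{\pi\vee(S_j\cup S_k)}\subset\mathcal M_{\pi\vee\{s,s'\}}$. This proves the claim.

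Let $\pi_0$ be the partition of the legs into replicas, and let $P\in\mathcal M_\pi$ with $\pi\ge\pi_0$. We deduce that $\partial_{t_{ab}}\mathbb E_tP=\mathbb E_tP'$ for some $P'\in\mathcal M_{\pi\vee\{2a,2b\}}$. There are two kinds of terms.

- The derivative hits an explicit variable $t_{ss'}$ in a monomial of $n^{|\rho|}\mathcal A_\rho$. Then $\rho$ already joins replicas $a$ and $b$.
- It hits a covariance entry (6), with $s$ in replica $a$ and $s'$ in replica $b$. Apply the claim to the factors from layers $\ge\ell$. By (7), we may then multiply by the lower factors and by $C_b^{(\ell)}+C_W^{(\ell)}Q^{\ell-1}_{ss'}$.

Start from $n^m\prod_aQ^L_{2a-1,2a}\in\mathcal M_{\pi_0}$. Differentiating along a spanning tree joins all legs into one block, and for the one-block partition $\mathcal M=n\mathcal A$. Thus (5) becomes
$$
n^{m-1}\kappa(F_1,\dots,F_m)=\sum_{\mathcal T}\int\mathbb E_{t^{\mathcal T,u}}[P_{\mathcal T}]\,du,\tag{8}
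$$
where each $P_{\mathcal T}$ is a fixed polynomial in $1/n$, $t$, and averages.

**Step 3: separating the legs.** Now let the inputs vary. We identify a function of $(\xi_1,\dots,\xi_{2m})$ with the tensor obtained by multiplying it by $\prod_s\sqrt{w_{\xi_s}}$.

For a nonnegative measure $\omega$ of mass at most one on fields $z\in\mathbb R^{\Omega\times[m]}$, an *$\omega$-average* is
$$
\int\prod_{s\in S}g_s\big(z(\xi_s,a(s))\big)\,d\omega(z).
$$
Call a random measure of this kind *moderate* if $\mathbb E\int|z(x,a)|^pd\omega\le C\langle x\rangle^C$ for each $p$. The constants are required to be uniform in $t$ and in all interpolation parameters below.

The expectation of a fixed product of averages with respect to moderate measures has projective norm at most $C$, even if the measures are dependent. To see this, condition on the measures and sample one field independently for each factor. On any missing mass, set the factor to zero. Grouping by legs writes the expectation as $\mathbb E\prod_s\zeta_s(\xi_s)$, and Hölder's inequality gives $\mathbb E|\zeta_s(x)|^{2m}\le C\langle x\rangle^C$. The projective norm is therefore at most
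$$
\mathbb E\prod_{s=1}^{2m}\Big(\sum_xw_x\zeta_s(x)^2\Big)^{1/2}\le C,\tag{9}
$$
by Hölder's inequality, Jensen's inequality, and (A2).

Let $\hat\omega_0$ be the law of the field $z(x,a)=\mathbf g^\top x/\sqrt{n_0}$, with $\mathbf g$ standard Gaussian, and put $\sigma_0=\mathrm{id}$. Let $\Psi_\ell\omega$ be the centered Gaussian law whose covariance between $(x,a)$ and $(x',b)$ is
$$
t_{ab}\Big(C_b^{(\ell)}+C_W^{(\ell)}\int\sigma_{\ell-1}(z(x,a))\,\sigma_{\ell-1}(z(x',b))\,d\omega\Big).
$$
By Jensen's inequality, $\Psi_\ell$ maps moderate measures to moderate measures. The empirical measure $\hat\omega_\ell$ of layer $\ell$ consists of $n$ conditionally independent samples from $\Psi_\ell\hat\omega_{\ell-1}$. It is therefore moderate, and $\ell$-averages are $\hat\omega_\ell$-averages. Hence the terms of (8) with an explicit factor $1/n$ have projective norm at most $C/n$.

**Step 4: the limit.** Let $P(\hat\omega_0,\dots,\hat\omega_L)$ be a monomial in averages, and put
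$$
P_\ell=P(\hat\omega_0,\dots,\hat\omega_\ell,\Psi_{\ell+1}\hat\omega_\ell,\Psi_{\ell+2}\Psi_{\ell+1}\hat\omega_\ell,\dots).
$$
Then $P_L=P$. The tensor $P_0$ is deterministic and independent of $n$, and $\|P_0\|_\wedge\le C$ by (9). It remains to prove $\|\mathbb E(P_\ell-P_{\ell-1})\|_\wedge\le C/n$.

Condition on the layers below $\ell$. Write $P_\ell=H(O)$, where $O=\frac1n\sum_io_i$ lists the $\ell$-averages in $P$ and the entries of $Q^\ell$. The $o_i$ are independent and identically distributed with some mean $\bar o$, and $P_{\ell-1}=H(\bar o)$. Put
$$
O_{u,v}=(1-u)\bar o+u(O-vo_1/n).
$$
By exchangeability, and then by the independence of $O_{u,1}$ and $o_1$,
$$
\begin{aligned}
\mathbb E[H(O)-H(\bar o)]&=\int_0^1\sum_j\mathbb E\big[(o_{1j}-\bar o_j)\,\partial_jH(O_{u,0})\big]du\\
&=\frac1n\int_0^1\!\!\int_0^1u\sum_{j,k}\mathbb E\big[(o_{1j}-\bar o_j)\,o_{1k}\,\partial_j\partial_kH(O_{u,v})\big]dv\,du .
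\end{aligned}
$$
Let $z_1$ be the field of the first neuron of layer $\ell$. The entries of $O_{u,v}$ are averages for the nonnegative moderate measure
$$
\omega=(1-u)\Psi_\ell\hat\omega_{\ell-1}+u\big(\hat\omega_\ell-\tfrac vn\delta_{z_1}\big).
$$
By Price's formula and the chain rule, $\partial_j\partial_kH(O_{u,v})$ is a fixed polynomial in $t$ and in averages for $\hat\omega_0,\dots,\hat\omega_{\ell-1},\omega,\Psi_{\ell+1}\omega,\dots$. The factors $o_{1j}$ and $\bar o_j$ are averages for the moderate measures $\delta_{z_1}$ and $\Psi_\ell\hat\omega_{\ell-1}$. After averaging over the lower layers, (9) bounds the integrand in projective norm. Summing over $\ell$ and substituting in (8) proves (4). ∎

### 3.3 Positivity and relative vertex bounds

Define the relative fluctuation
$$
X=(\mathsf G_n+\tau I)^{-1/2}(\mathsf K_n-\mathsf G_n)(\mathsf G_n+\tau I)^{-1/2}.
$$
Since $1/\tau\le\nu$, Proposition 3.2 gives
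$$
\|\kappa_m(X)\|_\wedge\le C\nu\,(\nu/n)^{m-1}.\tag{10}
$$
Used at every vertex, this yields only the expansion parameter $\nu^2/n$. We remove almost all of the leading factor $\nu$ by passing to the Haagerup norm.

We do this first for an auxiliary network of width $\nu$, using positivity, and then transfer the bound to width $n$ through (4). Transferring a priori bounds through the dependence on $1/n$ is in the spirit of Chen et al. (2024). For sums of independent matrices, cumulant methods for concentration were developed by Brailovskaya and van Handel (2024).

**Proposition 3.3 (Relative vertex bounds).** Let $n\ge\nu$. For every $m\ge2$, $\theta>0$, and $p\ge1$,
$$
\|\kappa_m(X)\|_h\le C\nu^\theta(\nu/n)^{m-1},\qquad\mathbb E\|X\|^p\le C\nu^2(\nu/n)^{p/2}.\tag{11}
$$

*Proof.* The matrix $T_1=\lim_n\mathsf G_n$ is positive semidefinite. For each width $r\ge1$, set
$$
V_r=(T_1+r^{-1}I)^{-1/2},\qquad Y_r=V_r\mathsf K_rV_r\succeq0 .
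$$
Since $\|V_r\|^2\le r$, (4) implies
$$
\|\mathbb EY_r\|\le C,\qquad\|\kappa_m(Y_r)\|_\wedge\le Cr\quad(m\ge1).\tag{12}
$$

Call $\alpha>0$ *admissible* if, for every $p$, we have $\mathbb E\|Y_r\|^p\le Cr^{\alpha p}$ for all $r$. The exponent $1$ is admissible, by (1), (12), and $\|Y_r\|^p\le\operatorname{tr}Y_r^p$.

Suppose that $\alpha$ is admissible, and let $\beta>\alpha$. Split $Y_r$ according to whether $\|Y_r\|\le r^\beta$. By positivity, the truncated part has mean at most $\mathbb EY_r$. Lemma 3.1(d) then gives, for $p$ large enough,
$$
\|\mathbb EY_r^{\otimes m}\|_h\le Cr^{\beta(m-1)}+r^{\beta(m-p)}\,\mathbb E\|Y_r\|^p\le Cr^{\beta(m-1)}.
$$
By (1) and Lemma 3.1(b),
$$
\|\kappa_m(Y_r)\|_h\le Cr^{\beta(m-1)}.\tag{13}
$$
Take the geometric mean of (12) and (13), with weights $\beta/(1+\beta)$ and $1/(1+\beta)$. This gives
$$
\|\kappa_m(Y_r)\|_h\le Cr^{m\beta/(1+\beta)}.
$$
Now expand $\mathbb E\operatorname{tr}Y_r^p$ by (1) and apply Lemma 3.1(c), using (12) for the block containing $1$. For every integer $p\ge1$ we obtain
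$$
\mathbb E\|Y_r\|^p\le Cr^{1+p\beta/(1+\beta)}.
$$
Choose $\beta$ close to $\alpha$ and $p$ large, and use Jensen's inequality for smaller $p$. It follows that every number larger than $\alpha/(1+\alpha)$ is admissible.

The iterates of $\alpha\mapsto\alpha/(1+\alpha)$ starting at $1$ are $1,\frac12,\frac13,\dots$. Hence any given positive exponent is shown to be admissible in finitely many steps. By (13),
$$
\|\kappa_m(Y_r)\|_h\le Cr^\theta\qquad\text{for every }\theta>0.\tag{14}
$$

For $n\ge\nu$, (4) gives
$$
\|n^{m-1}\kappa_m(\mathsf K_n)-\nu^{m-1}\kappa_m(\mathsf K_\nu)\|_\wedge\le C/\nu .
$$
Conjugate every position by $V_\nu$ and use (14) with $r=\nu$:
$$
n^{m-1}\|\kappa_m(V_\nu\mathsf K_nV_\nu)\|_h\le C\nu^{m-1+\theta}+C\nu^{m-1}.
$$
Since $\|\mathsf G_n-T_1\|\le C/n$ and $1/n\le1/\nu\le\tau$, we have $T_1+\nu^{-1}I\preceq C(\mathsf G_n+\tau I)$. Thus $\|(\mathsf G_n+\tau I)^{-1/2}V_\nu^{-1}\|\le C$. Centering does not change cumulants of order at least two, so the first bound in (11) follows.

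For even $p$, expand $\mathbb E\operatorname{tr}X^p$ by (1). Only partitions without singletons contribute, and they satisfy $p-|\pi|\ge p/2$. Apply Lemma 3.1(c), with (10) on the block containing $1$ and the bound just proved, with $\theta=1/p$, on the others. This gives the second bound for even $p$. Jensen's inequality gives it for the remaining $p$. ∎

**Corollary 3.4 (Spectral approximation at any fixed depth).** Let $\delta>0$ and $\varepsilon=\nu^{1+\delta}/n\le1$. For all $p\ge1$ and $b>0$, with probability at least $1-C(\sqrt\varepsilon/b)^p$,
$$
(1-b)(G+\gamma I)\preceq K_\Theta+\gamma I\preceq(1+b)(G+\gamma I).
$$

*Proof.* For $p\ge4/\delta$, (11) gives $\mathbb E\|X\|^p\le C\varepsilon^{p/2}$. Jensen's inequality extends this to smaller $p$. Apply Markov's inequality and restrict to the training block. ∎

## 4 Uniform Loop Expansion

### 4.1 Expansion of the training error, test error, and gap

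**Theorem 4.1 (Uniform expansion to all orders).** Assume (A1) and (A2). Let $k\ge0$ and $\delta>0$, and suppose that
$$
\varepsilon:=\frac{\lceil N/\gamma\rceil^{1+\delta}}n\le1 .
$$
Then, for $\bullet\in\{{\rm tr},{\rm test},{\rm gen}\}$, the loop terms (2) and scales (3) satisfy
$$
\Big|\mathbb E\mathcal E_\bullet-\sum_{j=0}^k\mathcal E^{(j)}_\bullet\Big|\le C\,\mathcal B_\bullet\,\varepsilon^{k+1},\qquad|\mathcal E_\bullet^{(k)}|\le C\,\mathcal B_\bullet\,\varepsilon^k .
$$
The constant depends only on $k$, $\delta$, the depth, the activations, the initialization variances, and finitely many of the $B_p$.

*Proof.* It suffices to treat the training and test errors. First let $\mu$ have finite support.

**Step 1: a common form for the residuals.** Let $\mathsf R$ and $\mathsf R_\Theta$ be the inverses of the training blocks of $\mathsf G_n+\tau I$ and $\mathsf K_n+\tau I$, extended by zeros to $\Omega\times\Omega$. Let $\hat y\in\mathbb R^\Omega$ list the labels and test targets, multiplied by $\sqrt{w_x}$. Put
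$$
A=(\mathsf G_n+\tau I)^{1/2},\qquad\Pi=A\mathsf RA,\qquad Z=A\mathsf R_\Theta A,\qquad v=A\mathsf R\hat y .
$$
Because $\mathsf RA^2\mathsf R=\mathsf R$, the matrix $\Pi$ is an orthogonal projection and $\Pi v=v$. Also $\mathsf R_\Theta A^2\mathsf R=\mathsf R_\Theta$, and $\|\mathsf G_n\|\le C$ by (4). Therefore
$$
Zv=A\mathsf R_\Theta\hat y,\qquad\tau|v|^2=\mathcal J,\qquad\|Z\|\le\|A\|^2/\tau\le C\nu .
$$
The resolvent identity $\mathsf R_\Theta=\mathsf R-\mathsf R(\mathsf K_n-\mathsf G_n)\mathsf R_\Theta$ gives
$$
Zv=v-\Pi XZv.\tag{15}
$$

The weighted training residual is $-\tau\mathsf R_\Theta\hat y=-\tau A^{-1}Zv$. If $P_{\rm te}$ is the projection onto the test coordinates, the weighted test residual is
$$
P_{\rm te}\big((\mathsf K_n+\tau I)\mathsf R_\Theta\hat y-\hat y\big)=P_{\rm te}\big(A(I+X)Zv-\hat y\big).
$$
By (15), both errors have the form
$$
\mathcal E=|e_0+\Xi XZv|^2,\qquad\Xi_{\rm tr}=\tau A^{-1}\Pi,\qquad\Xi_{\rm test}=P_{\rm te}A(I-\Pi),
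$$
where $e_0$ is deterministic and $|e_0|^2=\mathcal E^{(0)}$.

For the training error, $\|\Xi_{\rm tr}\|^2\le\tau$ and $|e_0|^2=|\tau A^{-1}v|^2\le\mathcal J$. For the test error,
$$
\Xi_{\rm test}\Xi_{\rm test}^\top=P_{\rm te}(A^2-A^2\mathsf RA^2)P_{\rm te}.
$$
Its test block is $\tau I+(\sqrt{w_xw_{x'}}\,\Gamma(x,x'))_{x,x'}$, so $\|\Xi_{\rm test}\|^2=\tau(1+\chi)$. In both cases,
$$
|e_0|^2\le\mathcal B,\qquad\|\Xi\|^2|v|^2\le\mathcal B.\tag{16}
$$

**Step 2: truncation.** As in Kim (2026), we iterate the resolvent identity finitely many times, but we continue to a higher degree. Fix an integer $q\ge\max(2k+2,8/\delta)$. By (15),
$$
\mathcal E=\Big|\sum_{i=0}^qe_i+\Xi X(-\Pi X)^qZv\Big|^2,\qquad e_i=\Xi X(-\Pi X)^{i-1}v\quad(i\ge1).
$$
The products $e_i^\top e_{i'}$ with $i+i'\le q$ form the Taylor polynomial of $\mathcal E$ of degree $q$. By (16), all other terms together are bounded in absolute value by
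$$
C\mathcal B\nu^2\sum_{p=q+1}^{2q+2}\|X\|^p .
$$
By (11), the expectation of this quantity is at most
$$
C\mathcal B\nu^4(\nu/n)^{q/2}=C\mathcal B\nu^{4-\delta q/2}\varepsilon^{q/2}\le C\mathcal B\varepsilon^{k+1}.
$$

**Step 3: counting loops.** For $m=i+i'\ge1$, we can write
$$
e_i^\top e_{i'}=u^\top X^{\otimes m}[M_1,\dots,M_{m-1}]\,v,
$$
with deterministic $u$ and $M_j$. By (16), $|u||v|\prod_j\|M_j\|\le\mathcal B$.

Expand the expectation by (1). Partitions with a singleton contribute zero. By Lemma 3.1(a),(b) and (11) with $\theta=\delta$, any other partition $\pi$ contributes at most
$$
C\mathcal B\prod_{B\in\pi}\nu^\delta(\nu/n)^{|B|-1}\le C\mathcal B\,\varepsilon^{m-|\pi|}\tag{17}
$$
in absolute value.

The tensor $\sum_{|\pi|=m-j}\kappa_\pi(X)$ is symmetric in its $m$ positions. Every multilinear form representing the degree-$m$ Taylor term therefore takes the same value on it. Since $X$ is a linear image of $\mathsf K_n-\mathsf G_n$, the contributions with $m-|\pi|=j\le k$ sum exactly to $\mathcal E^{(j)}$. All of them are present, because $m\le2j\le q$. The remaining contributions have $m-|\pi|\ge k+1$. Both assertions now follow from (17).

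**Step 4: general test distributions.** Apply the result to the empirical measures of an independent sample from $\mu$. Almost surely, the finitely many moment bounds used above eventually hold with $2B_p$ in place of $B_p$.

The quantities $\mathbb E\mathcal E_{\rm test}$ and $\mathcal E^{(j)}_{\rm test}$ are integrals of fixed $\mu$-integrable functions, so they converge by the law of large numbers. Write $\Gamma(x,x')=\langle r_x,r_{x'}\rangle$ in a separable Hilbert space. Then $\|\Gamma\|=\|\int r_x\otimes r_x\,d\mu\|$, and $|r_x|^2\le G(x,x)$ is integrable. The law of large numbers in the Hilbert–Schmidt norm shows that $\chi$ converges as well. The inequalities pass to the limit. ∎

### 4.2 The one-loop formulas

Kim's test expansion is centered at the mean of $\int k_\Theta k_\Theta^\top d\mu$, so it contains a few terms that (2) assigns to two loops. Write $\mathcal E^{\rm(mean)}+\mathcal E^{\rm(cov)}$ for the approximations in Propositions 3.2, 3.4, and 3.7 of Kim (2026).

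**Corollary 4.2 (Remainder of the covariance approximation).** Under the hypotheses of Theorem 4.1,
$$
\big|\mathbb E\mathcal E_{\rm tr}-\mathcal E^{\rm(mean)}_{\rm tr}-\mathcal E^{\rm(cov)}_{\rm tr}\big|\le C\mathcal J\varepsilon^2 .
$$
The corresponding test and gap remainders are at most $C(\mathcal B_{\rm test}+\nu\mathcal J)\varepsilon^2$. At fixed design and regularization, all three are $O(n^{-2})$.

*Proof.* The training approximation equals $\mathcal E^{(0)}_{\rm tr}+\mathcal E^{(1)}_{\rm tr}$. For the test error, put $C_2=\int(k_\Theta-g)(k_\Theta-g)^\top d\mu$ and $\bar C_2=\mathbb EC_2$. Subtracting $\mathcal E^{(0)}_{\rm test}+\mathcal E^{(1)}_{\rm test}$ from Kim's formula leaves
$$
\mathbf y^\top R\Big(2\,\mathbb E[\Delta_KR\Delta_K]R\bar C_2+\mathbb E[\Delta_KR\bar C_2R\Delta_K]-2\,\mathbb E[\Delta_KRC_2]\Big)R\mathbf y .
$$
For finitely supported $\mu$, these three terms are multiples of $v^\top\kappa_\pi(X)[M_1,\dots]v$, with $\pi=\{12\}\{34\}$, $\{14\}\{23\}$, and $\{123\}$. In each, one $M_j$ equals $AP_{\rm te}A$, whose norm is at most $C\nu\tau$, and the others equal $\Pi$. As in (17), each term is at most $C\nu\mathcal J\varepsilon^2$ in absolute value. Step 4 extends this to general $\mu$. ∎

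## 5 Sharpness and Nonsmooth Activations

### 5.1 The width–regularization boundary

Take $L=1$, $\sigma_1=\tanh$, $C_W^{(1)}=1$, $C_b^{(1)}=0$, and $n_0=N$. Let the $x_j$ be orthogonal with $|x_j|^2=N$, let $\mu$ be their empirical measure, and let $\mathbf y=\mathbf 1$. Then (A2) holds uniformly in $N$.

**Proposition 5.1 (Lower bound).** Fix $k\ge1$ and $\delta>0$. For all but finitely many $\gamma>0$ there is $c>0$ such that, for all sufficiently large $N$ and all $n\ge N^{1+\delta}$,
$$
\Big|\mathbb E\mathcal E_{\rm tr}-\sum_{j=0}^k\mathcal E^{(j)}_{\rm tr}\Big|\ge c\,\mathcal J\,(\nu/n)^{k+1}.
$$
If instead $n/N\to0$, the left side tends to infinity.

*Proof.* The values of one feature on the design form a vector $\varphi\in[-1,1]^N$ with independent symmetric entries, of variance $s>0$. Thus $G=sI$ and $\mathcal J=\gamma/(s+\gamma)$. By independence of the features, for $j\ge1$,
$$
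\mathcal E^{(j)}_{\rm tr}=\frac{\gamma^2}{n^j}\sum_{m=j+1}^{2j}\frac{(-1)^m(m+1)}{(s+\gamma)^{m+2}}\,c_{m,j}(N),
$$
where
$$
c_{m,j}(N)=\frac1N\sum_{|\pi|=m-j}\mathbf 1^\top\kappa_\pi(\varphi\varphi^\top)[I,\dots,I]\,\mathbf 1 .
$$
Grouping the matrix indices by their pattern of coincidences shows that $c_{m,j}$ is a polynomial in $N$. Since $\varphi\varphi^\top\preceq NI$, Lemma 3.1 and (1) bound its degree by $j$. The same estimates, together with sign symmetry, give
$$
c_{j+1,j}(N)=N^{-1}\mathbb E|\varphi|^{2j+2}+O(N^{j-1})=s^{j+1}N^j+O(N^{j-1}).
$$
The coefficient of $N^j$ in $n^j\mathcal E^{(j)}_{\rm tr}$ is therefore $\gamma^2$ times a nonzero polynomial in $(s+\gamma)^{-1}$. Exclude the finitely many $\gamma$ at which it vanishes for $j=k$ or $j=k+1$. For these two values of $j$ and large $N$, we then have $|\mathcal E_{\rm tr}^{(j)}|\asymp(N/n)^j$.

Apply Theorem 4.1 at order $k+1$, with $\delta/(2k+4)$ in place of $\delta$. For $n\ge N^{1+\delta}$, its remainder is $O(N^{-\delta/2}(N/n)^{k+1})$. This is negligible compared with $\mathcal E^{(k+1)}_{\rm tr}$, which proves the first assertion.

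If $n/N\to0$, then $\mathcal E^{(k)}_{\rm tr}$ diverges and dominates the lower loop terms, while $0\le\mathcal E_{\rm tr}\le1$. ∎

**Remark 5.2.** Kim's experiments use $q_\Theta=\|R\Delta_K\|$ as a diagnostic for the truncation. Its smallness is not necessary for accuracy. Replace $\tanh$ by $1+\tanh$ above, so that $G=sI+\mathbf 1\mathbf 1^\top$, and let $P_\perp$ be the projection onto $\mathbf 1^\perp$. Then
$$
P_\perp R\Delta_K\mathbf 1=\frac1{(s+\gamma)n}\sum_{i=1}^n(N+\mathbf 1^\top\varphi_i)\,P_\perp\varphi_i .
$$
The summands are independent and centered, with second moment of order $N^3$. Hence $\mathbb Eq_\Theta^2\ge cN^2/n$ at fixed $\gamma$. For $n\asymp N^{3/2}$ this diverges, while the one-loop training remainder is $O(N^{-1+2\delta})$.

### 5.2 Nonsmooth activations at fixed design

The next argument follows the layerwise approach of Hanin (2024). It avoids nondegeneracy by working on the range of the limiting covariance.

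**Proposition 5.3 (Fixed-design expansion without smoothness).** Let the activations be measurable and polynomially bounded. Fix the depth, design, labels, $\gamma>0$, and a finitely supported $\mu$. Then, for every $k$ and each of the three errors,
$$
\mathbb E\mathcal E_\bullet=\sum_{j=0}^k\mathcal E_\bullet^{(j)}+O(n^{-k-1}).
$$
Here the constant may depend on all the fixed data.

*Proof.* Call a sequence of events *negligible* if its probability is $O(n^{-p})$ for every $p$. Call a sequence of random vectors $U_n$ *regular with limit $u$* if $\mathbb EU_n\to u$ and $\kappa_m(U_n)=O(n^{1-m})$ for all $m$.

By (1), a regular sequence has $U_n-\mathbb EU_n=O(n^{-1/2})$ in every $L^p$. It therefore leaves a given neighborhood of $u$ only on a negligible event. A modification on negligible events preserves regularity, provided all moments stay bounded.

If $f$ is smooth with compact support, then $f(U_n)$ is regular. To check its $m$-th cumulant, expand $f$ about $\mathbb EU_n$ to degree $2m$, with remainder $O(n^{-m})$ in every $L^p$. By the formula of Leonov and Shiryaev (1959), the joint cumulant of $m$ nonconstant monomials of total degree $d$ is a sum of products of cumulants. The sum runs over those partitions $\pi$ of the $d$ factors that connect all the monomials. Connectedness forces $d-|\pi|\ge m-1$, so each product is $O(n^{1-m})$.

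Let $Q^\ell$ be the empirical Gram matrix of layer $\ell$ on $\Omega$. We prove by induction that $Q^\ell$ is regular, with a limit $Q^\ell_\infty$, and that $\ker Q^\ell_\infty\subset\ker Q^\ell$ outside a negligible event. This is clear for $\ell=0$.

If it holds for $\ell-1$, then $\Sigma=C_b^{(\ell)}\mathbf 1\mathbf 1^\top+C_W^{(\ell)}Q^{\ell-1}$ has the same two properties. Let $\mathcal V$ be the range of its limit $\Sigma_\infty$. Outside a negligible event, $\Sigma$ lies in a small neighborhood of $\Sigma_\infty$ among the positive definite forms on $\mathcal V$.

On this neighborhood, $\mathcal N(0,\Sigma)$ has a positive density on $\mathcal V$ that is smooth in $\Sigma$. Thus
$$
c_j(\Sigma)=\kappa_j\big(\sigma_\ell(z)\sigma_\ell(z)^\top\big),\qquad z\sim\mathcal N(0,\Sigma),
$$
is smooth there. It is also polynomially bounded on the whole cone. Hence $(c_1(\Sigma),\dots,c_m(\Sigma))$ is regular. The law of total cumulance (Brillinger, 1969) gives
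$$
\kappa_m(Q^\ell)=\sum_\pi n^{|\pi|-m}\,\kappa\big(c_{|B|}(\Sigma):B\in\pi\big)=O(n^{1-m}),
$$
and the limit is $Q^\ell_\infty=c_1(\Sigma_\infty)$.

If $u\in\ker Q^\ell_\infty$, then $u^\top\sigma_\ell(z)=0$ for Lebesgue-almost every $z\in\mathcal V$. So $Q^\ell u=0$ almost surely on the event that $\Sigma$ has range $\mathcal V$. This completes the induction.

Each error is a tame function of $Q^L$ on the positive semidefinite cone. Expand it about $\mathbb EQ^L$ to degree $2k+1$. The expected remainder is $O(n^{-k-1})$. In the polynomial part, a partition $\pi$ of $[m]$ contributes $O(n^{|\pi|-m})$, and the terms with $m-|\pi|\le k$ are those in (2). ∎

## 6 Conclusion

For frozen features of a smooth Gaussian network of fixed depth, each additional loop gains a factor $\lceil N/\gamma\rceil^{1+\delta}/n$. This holds uniformly over designs with bounded moments, and it is optimal in the worst case up to $\delta$. The step that goes beyond ordinary power counting is Proposition 3.3. It uses only positivity and the cumulant estimate (4), so it applies to any family of kernels with those two properties.

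We have not determined whether the factor $\nu^\delta$ can be removed, or how the constants behave when the depth grows with the width. The uniform theorem for deep ReLU networks is also not proved here. By Sections 3.3 and 4, it would follow from (4) for those networks.
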